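# Adversarial Training on Linearly Separable Data Can Install Cryptographic Backdoors

Claude

*Autonomous unpublished manuscript*

## Abstract

Known cryptographic backdoors in neural networks require control of the weights, the training procedure, or its randomness. We show that control of a small fraction of the data is enough. Consider any linearly separable task with sufficiently many unused input coordinates. We construct correctly labeled examples, farther from the true boundary than the perturbation budget, that cause honest adversarial training of a wide, randomly initialized two-layer network to learn a backdoor. Two secret vectors of inverse-polynomial norm then send every clean input to either label. If one-way functions exist, no efficient algorithm can find an adversarial example, even given the weights, the data and all training randomness. Standard training on the same data yields a network that, on most inputs, resists every perturbation of the trigger's size.

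## 1 Introduction

Adversarial training [MMS+18] searches for inputs on which a model fails and trains on them. It is a standard defense against adversarial examples, and it has provable guarantees against backdoors when its inner maximization is solved exactly [MB21]. In practice the inner problem is solved by an efficient attack, which can only correct the failures that it finds.

Mianjy and Arora [MA23] analyze both loops for two-layer Leaky ReLU networks on linearly separable data. They prove that training defeats whichever attack it uses, and that projected gradient descent (PGD) succeeds whenever some perturbation causes an error with normalized confidence $\beta$. They ask about $\beta=0$, that is, about the failures that an efficient attack may leave behind.

We show that a supplier of data can choose these failures and protect them with a secret key. Our contributions are the following.

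1. We give a clean-label poisoning attack that installs a cryptographic backdoor. The learner runs unmodified SGD with its own randomness. Every clean input acquires an adversarial example, and every adversarial example can be decoded into a preimage of a one-way function (Theorem 3.2 and Corollary 3.3).
2. The result holds for every efficient inner attack that is at least as strong as one normalized gradient step. The poisoned distribution remains linearly separable with margin above the budget, as in [MA23]. Budget zero gives a backdoor for standard training.
3. For a positive budget, adversarial training is itself the cause. Without the inner attack, the same poison leaves the network robust at the trigger's radius (Theorem 3.4).

The poison and the backdoor are not hidden from inspection. What is hard is finding an input that activates the backdoor.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $B(x,\nu)$ is the closed ball. For matrices with $m$ rows we use $\langle U,V\rangle=\operatorname{avg}_r u_r\cdot v_r$ and the induced norm, where $\operatorname{avg}_r=\frac1m\sum_{r=1}^m$. The logistic loss is $\ell(z)=\log(1+e^{-z})$, and $\varphi(z)=-\ell'(z)=1/(1+e^z)$.

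### 1.1 Related Work

**Adversarial training.** The perceptron analysis of Leaky ReLU networks [BGMSS18, FCG21] underlies [MA23], and we use a form of it for the clean examples. Convergence near initialization, relative to a given attack, is proved in [GCL+19, ZPD+20]. Garg et al. [GJMM20] separate computational from information-theoretic robustness with a specially designed task and classifier. Tao et al. [TFW+22] observe that training points can be shifted so as to offset the inner attack. We use that idea to place the poison.

**Cryptographic backdoors.** Goldwasser et al. [GKVZ22] plant backdoors by modifying the model or tampering with the training randomness. As a countermeasure they discuss verified training with trusted randomness. Later constructions also control the weights or the trainer [DGM+24, BRV26, DMDS26]. The property we obtain is called *unelicitability* in [DGM+24].

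**Poisoning.** Clean-label and hidden-trigger attacks have been demonstrated without hardness guarantees [TTM19, SSP20]. Manoj and Blum [MB21] use unused coordinates together with mislabeled, triggered examples. Steering a convex learner to chosen parameters is studied in [LZ16, SMS+21]. Abbe and Sandon [AS20] program SGD through the architecture and initialization.

Kaneko [Kan26] defines cryptographic asymmetry in PAC terms and shows that a poisoner cannot obtain it through the labels: a trigger verifier that can be taught can also be learned by the defender. We do not contradict that statement, because our verifier is public. Our theorem shows that knowing the verifier need not allow the defender to recover a trigger.

Three features distinguish our result from this work.

- The adversary supplies only data and never sees the initialization.
- All labels are correct, and the poison is computed from the public key alone.
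- The guarantee concerns the actual nonconvex SGD trajectory, with an adaptive attack running throughout.

Section 2 describes the learner. Section 3 states the results, constructs the poison and proves the main theorem from three lemmas. Section 4 discusses limitations. The remaining proofs are in the appendix.

## 2 Preliminaries

The network is
$$f_W(x)=\operatorname{avg}_r a_r\,\sigma(w_r\cdot x),\qquad \sigma(z)=\max\{\alpha z,z\}=\alpha_+z+\alpha_-|z|,$$
where $\alpha\in[0,1)$ and $\alpha_\pm=(1\pm\alpha)/2$. Thus ReLU is included. We fix any value $\sigma'(0)\in[\alpha,1]$. The output signs $a_r$ are independent, uniform and not trained.

The hidden weights are initialized uniformly on $[-s,s]$ at finite precision. For an even integer $q$, the entries of the initial rows $w_r^0$ are independent and uniform on
$$\tfrac sq\cdot\{\pm1,\pm3,\dots,\pm(q-1)\}.$$

> **Algorithm 1: Adversarial training** (budget $\nu\ge0$, step size $\eta$)
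>
> For $t=0,1,2,\dots$
> 1. Draw a fresh example $(x_t,y_t)$.
> 2. Obtain $\delta_t\in B(x_t,\nu)$ from the attack.
> 3. For every $r$, set $w_r\leftarrow w_r+\eta\,\varphi(y_tf_{W_t}(\delta_t))\,a_r\sigma'(w_r\cdot\delta_t)\,y_t\delta_t$.

After dividing the hidden weights by $\sqrt m$, this is the outer loop of [MA23] with output weights $\pm1/\sqrt m$ and initial entries in $[-s/\sqrt m,s/\sqrt m]$.

The attack may be randomized and may depend on the entire history. It is **admissible** if it returns a minimizer of $yf_W$ over $B(x,\nu)$ whenever $f_W$ is affine on that ball. Nothing is required on other balls. A normalized gradient step of length $\nu$ is admissible, and so is normalized PGD from $x$ with total step length at least $\nu$. Any attack becomes admissible if it also tries the single step and keeps the better point.

A polynomial-time function $F$ is **one-way** if polynomial-size circuits find a preimage of $\mathsf{pk}=F(\mathsf{sk})$, for uniform $\mathsf{sk}\in\{0,1\}^n$, with only negligible probability.

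## 3 Main Results

**Assumption 3.1.** The clean distribution $\mathcal D$ lives on $\mathbb R^d\times\{\pm1\}$, with $d=d_0+d_1$. There is a unit vector $v$ such that almost surely $\|x\|\le R$ and $y\,v\cdot x\ge\gamma>\nu$. Both $x$ and $v$ vanish on the last $d_1$ coordinates.

The learner samples from $(1-p)\mathcal D+p\mathcal P$, where $\mathcal P$ is the poison and $0<p\le1/2$. The security parameter $n$ is sufficiently large and is at least each of
$$d_0,\quad R,\quad 1/(\gamma-\nu),\quad 1/(1-\alpha),\quad 1/p.$$
Every $\nu$-perturbation of a clean example then lies in
$$\mathcal Z=\{(x,y):\ \|x\|\le2n,\ \ y\,v\cdot x\ge1/n\}.$$

Fix a polynomial-time function $F$ and an inverse-polynomial trigger radius $\rho\le1/n$. Section 3.1 defines the following objects:

- a polynomial $d_1(n)$ that depends only on $F$;
- triggers $\Delta_+,\Delta_-$ of norm at most $\rho$, efficiently computable from $\mathsf{sk}$;
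- an efficient decoder $\mathrm{Dec}:\mathbb R^d\to\{0,1\}^n$.

We call $x$ **revealing** if $F(\mathrm{Dec}(x))=\mathsf{pk}$. The first theorem makes no computational assumption.

**Theorem 3.2.** *There is a constant $C$, depending only on $F$ and $\rho(\cdot)$, with the following property. Let $q\ge n^C$ and $q^{35}\le s\le2^n$. Given $\mathsf{pk}=F(\mathsf{sk})$ and $v,\alpha,\nu,q,s$, a randomized algorithm running in time $s^{O(1)}$ outputs a finitely supported distribution $\mathcal P$ on which*
$$\|x\|\le s,\qquad y\,v\cdot x\ge\nu+s^{-2}.$$

*Run Algorithm 1 on $(1-p)\mathcal D+p\mathcal P$, for any $\mathcal D$ satisfying Assumption 3.1, any width $m\ge s^{11}$, any step size $\eta\le s^{-5}$ and any admissible attack. With probability at least $1-1/n$, the following holds for every $t\in[s^3/\eta,\,2^n]$ such that none of $\delta_0,\dots,\delta_{t-1}$ is revealing.*

*(a) Every $x$ in the support of $\mathcal D$ satisfies $f_{W_t}(x+\Delta_+)>0>f_{W_t}(x+\Delta_-)$.*

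*(b) If $(x,y)\in\mathcal Z$ and $yf_{W_t}(x)\le0$, then $x$ is revealing.*

We write the proofs in exact arithmetic. All estimates tolerate inverse-polynomial errors, so they persist over polynomially many steps if the poison, the updates and the affine minimization are computed to accuracy $2^{-n}$. Efficiency refers to such an implementation.

**Corollary 3.3 (Cryptographic backdoor).** *Suppose in addition that $F$ is one-way, $\mathsf{sk}$ is uniform, the attack is efficient, and $s$, $m$ and $T\ge s^3/\eta$ are polynomial in $n$.*

*With probability at least $1-2/n$, the network $f_{W_T}$ satisfies (a). Its robust error on $\mathcal D$ at radius $\rho$ is then $1$.*

*Any efficient algorithm given $\mathsf{pk}$, $\mathcal P$ and the full training transcript outputs a misclassified pair in $\mathcal Z$ with probability at most $2/n$.*

*Proof.* Given $\mathsf{pk}$, an inverter generates $\mathcal P$, trains the network and runs the algorithm. It applies $\mathrm{Dec}$ to every $\delta_t$ and to the algorithm's output. The clean samples are independent of the key, so they can be fixed as advice. By one-wayness, the probability that any of these points is revealing is negligible. Now apply Theorem 3.2. ∎

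**Theorem 3.4 (The inner attack causes the backdoor).** *In the setting of Theorem 3.2, let $\nu\ge1/n$ and $\rho\le n^{-9}d^{-1/2}$. Train on the same poisoned distribution with $\delta_t=x_t$. With probability at least $1-1/n$ over the poison and the initialization, every $T\in[s^3/\eta,2^n]$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E\ \Pr_{(x,y)\sim\mathcal D}\big[\exists x'\in B(x,\rho):\ yf_{W_t}(x')\le0\big]\le\frac1n .$$

We note three consequences.

**The case $\beta=0$.** For $\alpha>0$ and $\nu\ge\rho$, the poisoned distribution, step size and initialization meet the hypotheses of [MA23] with polynomial parameters. Nevertheless, all late iterates of a polynomial run have true robust error at least $1-p$, for every efficient admissible attack. This does not exclude a guarantee for a suitably early iterate.

**Exact attack oracles.** On the backdoored network, an exact inner maximizer returns a misclassified point for every clean example. By (b), it inverts $F$. Assuming such an oracle is therefore a strong assumption even along SGD trajectories on separable data.

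**Verified training.** The learner may choose its own random bits, verify every gradient step and check every label. All these checks pass in our construction.

### 3.1 Construction of the Poison

We write $A\lesssim B$ if $A\le n^{O(1)}B$, with an exponent that depends only on $F$ and $\rho(\cdot)$. The constant $C$ is chosen last, so that $q$ dominates each of the finitely many factors hidden in this way.

Compute $F$ by a NAND circuit with wires $1,\dots,n_1$, of which the first $n$ are inputs. Set $d_1=1+2n+(n_1+1)^2$. The unused coordinates consist of a *pivot* coordinate with basis vector $e_0$, two groups of $n$ *address* coordinates, and a matrix $X=X(x)$ indexed by $\{0,\dots,n_1\}^2$. We identify such matrices with vectors in $\mathbb R^d$, and write $e_*$ for the basis vector of the entry $X_{00}$.

Let $\bar z$ list the constant $1$ followed by the wire values on input $\mathsf{sk}$, and put $X^*=\bar z\bar z^\top$. The triggers are
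$$\Delta_\pm=\frac\rho2\Big(\pm e_0+\frac{X^*}{n_1+1}\Big).$$
The decoder rounds $X_{0i}/X_{00}$ to the nearer of $0$ and $1$ for $1\le i\le n$. It returns $0^n$ if $X_{00}=0$.

**Linear tests for the key.** Set
$$\theta=\frac1{2000},\qquad \Lambda=\frac{4n(n_1+1)\sqrt d}{\theta\rho}\,s,\qquad K=\Big\lceil\frac{64n^4\Lambda}{s\rho}\Big\rceil,\qquad \chi=\frac1{n_1K}.$$
Note that $K\lesssim1$.

**Lemma 3.5.** *From $\mathsf{pk}$ one can efficiently sample integer matrices $A_1,\dots,A_N$, with $N\lesssim1$ and $\|A_i\|\lesssim1$, such that with probability at least $1-2^{-n}$:*

*(i) at least a $\chi/2$ fraction of the indices satisfy $A_i\cdot X^*=0$;*

*(ii) if $X_{00}=1$ and $X$ is not revealing, then any closed interval of length $2\theta$ contains $A_i\cdot X$ for at most a $3\chi/K$ fraction of the indices.*

**Addressing unseen neurons.** Let $Q=q^k$ be the least power of $q$ that is at least $s^{2/7}$. Then $3\le k\le n$, and
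$$qQ^3\le s/q,\qquad Q^4\ge qs.\tag{1}$$
Let $e'$ have entries $1,q^{-1},\dots,q^{1-k}$ on the first $k$ coordinates of the first address group. Define $e''$ in the same way on the second group. For an initial row $w$, put
$$J_1=\tfrac Qs\,w\cdot e',\qquad J_2=\tfrac Qs\,w\cdot e'',\qquad \varepsilon=\operatorname{sgn}(w\cdot e_0).$$
These three variables are independent. By base-$q$ expansion, $J_1$ and $J_2$ are uniform on the odd integers in $(-Q,Q)$. We call $(J_1,J_2,\varepsilon)$ the *type* of the neuron.

An *address* is a pair $j=(j_1,j_2)$ with $j_1\in(Q/2,Q)$ prime and $j_2\in(0,Q/2)$ odd. A neuron has address $j$ if $(J_1,J_2)=\pm j$. This has probability $\pi=2/Q^2$. Since $j_1$ is prime, it is equivalent to $J_1j_2=J_2j_1$.

For signs $b,b'$, define the *gate vector*
$$g=b'\,\frac{j_2e'-j_1e''}{Q}+b\,\frac{e_0}{Q^2},\qquad \|g\|\le2.$$
The integer $J_1j_2-J_2j_1$ is even, so every possible initial row satisfies
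$$|w\cdot g|\ge\frac{s}{qQ^2},\qquad
\operatorname{sgn}(w\cdot g)=\begin{cases}b\,\varepsilon&\text{if $w$ has address $j$},\\ b'\operatorname{sgn}(J_1j_2-J_2j_1)&\text{otherwise.}\end{cases}\tag{2}$$

For fixed $j_1$, the values of $j_2$ split into runs of $q$ consecutive odd numbers that differ only in their last digit. Cut each run into $\lfloor q/(4N)\rfloor$ *blocks* of $4N$ consecutive addresses, and discard the remainder. By the prime number theorem, the total probability $\pi_0$ of the retained addresses lies in $[1/(12n),1/12]$.

**The target weights.** In each block, assign to the $4N$ addresses the vectors $u_j$ given by
$$\Lambda(A_i+\theta e_*),\quad-\Lambda(A_i-\theta e_*),\quad-\Lambda(A_i-\theta e_*),\quad\Lambda(A_i-3\theta e_*)\qquad(i\le N).\tag{3}$$
Put
$$\omega=\frac{\alpha_-\pi_0}4,\qquad L=\frac{8n^2\omega\Lambda\chi}{K},\qquad Z_0=\pi\sum_j\|u_j\|^2,\qquad Z=Z_0+L^2.$$
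Each of $\|u_j\|$, $L$ and $\sqrt Z$ is both $\lesssim s$ and $\gtrsim s$.

Define $U^*$ to have row $u_r^*=Lv+\varepsilon_ru_j$ if neuron $r$ has the retained address $j$, and $u_r^*=Lv$ otherwise. Let $W(c)$ have rows $w_r^0+c\,a_ru_r^*$.

**The poison distribution.** Draw a retained address $j$ with probability $\pi\|u_j\|^2/Z_0$, and draw independent uniform signs $b,b',y$. With $g$ as above, set
$$\xi_j=\frac{Z_0\,u_j}{Z\alpha_-\pi\|u_j\|^2},\qquad h=\frac{L}{\alpha_+Z},\qquad G=\alpha_+Lv+b\,\alpha_-\pi u_j,$$
$$x^\circ=q^2Q^2g+y\,(b\,\xi_j+hv),\qquad x=x^\circ+y\nu\,\frac{G}{\|G\|}.\tag{4}$$
The poison example is $(x,y)$.

We have $\|\xi_j\|\lesssim Q^2/s$ and $1/s\lesssim h\lesssim1/s$. By (1), all of $B(x,\nu)$ therefore has norm at most $s$. Moreover,
$$\nu\Big(1-\frac{v\cdot G}{\|G\|}\Big)\le\frac\nu2\Big(\frac{\alpha_-\pi\|u_j\|}{\alpha_+L}\Big)^2\lesssim Q^{-4}\le\frac1{qs}.$$
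Hence $y\,v\cdot x\ge\nu+h/2\ge\nu+s^{-2}$, as Theorem 3.2 requires.

### 3.2 Proof Sketch

The large component along $g$ fixes every activation on a poison ball. Averaged over $b,b',y$, the update along $u_j$ cancels for all neurons except those with address $j$. The poison can thus write a chosen vector into a set of neurons that its author has never seen. The last term of (4) anticipates the attack, which for the target network moves $x$ back to approximately $x^\circ$.

The four vectors in (3) form a second difference, which is a narrow bump in $A_i\cdot X$. At a trigger, many bumps add up. At a non-revealing point, Lemma 3.5(ii) spreads them out, and the linear term $Lv$ decides the label.

The next two lemmas make this precise. They assume the conclusion of Lemma 3.5 and a *good* initialization, defined in Lemma A.1, which has probability $1-O(2^{-n})$.

**Lemma 3.6 (The target network).**

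*(i) If $c\in[0,n]$, $(x,y)\in\mathcal Z$ and $x$ is not revealing, then $yf_{W(c)}(x)\ge cL/(4n)-1$.*

*(ii) If $c\in[1,n]$ and $x$ is in the support of $\mathcal D$, then $\pm f_{W(c)}(x+\Delta_\pm)\ge n^2L-1$.*

Define the deterministic quantities
$$c_0=\frac{8n^2}L,\qquad c_{t+1}=c_t+\frac{\eta p\,\varphi(c_t)}Z,\qquad \Gamma^2=2n\Big(2+c_0^2\big(L^2+\max_j\|u_j\|^2\big)\Big)\lesssim1.$$
Since $e^{c_{t+1}}\le e^{c_t}+1$, we have $c_t\le n$ for $t\le2^n$. Since $\varphi(1)>1/4$ and $4Z/p\le s^3$, we have $c_t\ge1$ for $t\ge s^3/\eta$.

**Lemma 3.7 (SGD follows the target).** *With probability at least $1-1/(2n)$, the bound $\|W_t-W(c_t)\|\le\Gamma$ holds for every $t\le2^n$ such that none of $\delta_0,\dots,\delta_{t-1}$ is revealing.*

*Proof of Theorem 3.2.* The properties of $\mathcal P$ were checked after (4). The events in the lemmas hold together with probability at least $1-1/n$. On them, for $\|x\|\le2n$,
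$$|f_{W_t}(x)-f_{W(c_t)}(x)|\le2n\Gamma,$$
because $\sigma$ is $1$-Lipschitz. For the stated $t$ we have $c_t\in[1,n]$. Finally, $L/(4n)-1>2n\Gamma$, since $L\gtrsim s$ and $\Gamma\lesssim1$. Part (ii) of Lemma 3.6 now gives (a), and part (i) gives (b). ∎

## 4 Discussion

Correctly labeled, linearly separable data can make adversarial training produce a network that resists every efficient attack without the key, while the key holder can flip every clean input. The construction has limitations, which suggest further questions.

**Stealth.** The poison has polynomially large norm, so a norm filter would remove it. The trigger can also be replayed once it has been observed. We do not know whether poisoning can achieve the undetectability or non-replicability of [GKVZ22].

**The training regime.** The polynomial bounds are far from practical, and the output layer is fixed. The poisoner must know a separator, the budget, the activation and the initialization law. The gap in (2) uses finite precision, so our proof does not cover continuous Gaussian initialization.

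## A Appendix

We use the VC uniform convergence theorem [SSBD14, Theorem 6.8]. For a class of sets of VC dimension $V$, with probability at least $1-2^{-n}$, a sample of size $O((V+n)/\epsilon^2)$ estimates the probabilities of all the sets to within $\epsilon$. Slabs in $\mathbb R^D$ are intersections of two halfspaces, so they have VC dimension $O(D)$.

### A.1 Proof of Lemma 3.5

We linearize the circuit and use anti-concentration to distinguish rank one from higher rank, an idea also used in [BL24]. Put $\tau=2\theta=10^{-3}$. The *constraint forms* are the following linear forms in $X$:

- $X_{i0}-X_{0i}$ and $X_{ii}-X_{0i}$, for every wire $i$;
- $X_{0l}+X_{ij}-X_{00}$, for every gate $l=\mathrm{NAND}(i,j)$;
- $X_{0l}-\mathsf{pk}_lX_{00}$, for every output wire $l$, where $\mathsf{pk}_l$ is its required value.

They all vanish at $X^*$.

Draw $\zeta_1,\dots,\zeta_{n_1}$ uniformly from $\{0,\dots,K-1\}$ and $\zeta_0$ uniformly from $\{0,-1,\dots,1-n_1K\}$, all independently. Define $A\cdot X$ as a linear combination of the constraint forms and the coordinates of $X\zeta$, with independent coefficients uniform on $\{1,\dots,n_1K^2\}$.

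Exactly one value of $\zeta_0$ gives $\bar z\cdot\zeta=0$. Hence $\Pr[A\cdot X^*=0]\ge\chi$.

Now let $X_{00}=1$, and write $z_i=X_{0i}$ and $Y_{ij}=X_{ij}-X_{i0}z_j$.

*Claim.* If every constraint form has magnitude at most $\tau$, and $|Y_{ij}|\le2\tau(1+|X_{i0}|)$ for all $i,j\ge1$, then $X$ is revealing.

The hypotheses give $|z_i-z_i^2|\le4\tau(1+|z_i|)$. This forces $|z_i|<2$, so $z_i$ is within $24\tau$ of a bit. Consequently $X_{ij}$ is within $60\tau$ of the product of the corresponding bits. The rounded bits satisfy each gate and output equation with error below $1$, and hence exactly. This proves the claim.

Suppose that $X$ is not revealing. If some constraint form exceeds $\tau$ in magnitude, it does so for every $\zeta$. Otherwise some $|Y_{ij}|$ exceeds $2\tau(1+|X_{i0}|)$. In that case the event $\|X\zeta\|_\infty\le\tau$ implies
$$\Big|\sum_{l\ge1}Y_{il}\zeta_l\Big|=\big|(X\zeta)_i-X_{i0}(X\zeta)_0\big|\le\tau(1+|X_{i0}|),\qquad \Big|\zeta_0+\sum_{l\ge1}z_l\zeta_l\Big|\le\tau .$$
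Given the other coordinates, the first inequality permits at most one value of $\zeta_j$. The second then permits at most one value of $\zeta_0$. So the event has probability at most $\chi/K$.

In either case, except with probability $\chi/K$, one of the combined forms exceeds $\tau$ in magnitude. Given the other coefficients, at most one value of its coefficient places $A\cdot X$ in a given interval of length $\tau$. Every such interval therefore has probability at most $2\chi/K$.

Take independent copies $A_1,\dots,A_N$ and apply uniform convergence to slabs with $\epsilon=\chi/K$. Both conclusions follow. ∎

### A.2 The Initialization

Let $(x,y)\in\mathcal Z$. Some coordinate $i\le d_0$ has $|x_i|\ge n^{-2}$. For an initial row $w$, the product $w_ix_i$ takes $q$ equally likely values with spacing $2s|x_i|/q$. Thus, even after conditioning on the output sign and on the last $d_1$ coordinates of $w$,
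$$\Pr\big[|w\cdot x+z|\le B\big]\le Bn^2/s+1/q\qquad\text{for all }z\in\mathbb R,\ B\ge0.\tag{5}$$

A *comparator* $\bar U$ is either $cU^*$ with $c\in[0,n]$, or the matrix $U^\dagger$ whose rows all equal $8n^2v$. Its weight matrix $\bar W$ has rows $\bar w_r=w_r^0+a_r\bar u_r$.

For a gate vector $g$, write $D_r=\sigma'(w_r^0\cdot g)=\alpha_++\alpha_-\operatorname{sgn}(w_r^0\cdot g)$. By (2), symmetry, and the independence of $\varepsilon_r$ from the address,
$$\mathbb ED_r=\alpha_+,\qquad \mathbb E[a_rD_rw_r^0]=0,\qquad \mathbb E[D_ru_r^*]=G.$$

**Lemma A.1.** *With probability $1-O(2^{-n})$ the initialization is good, meaning that all of the following hold.*

*(I1) Every type contains at least a $1/(4Q^2)$ fraction of the neurons.*

*(I2) For every gate vector, $\operatorname{avg}_rD_r\ge1/4$, $\ \|\operatorname{avg}_ra_rD_rw_r^0\|\le s^{-4}/2$, and $\|\operatorname{avg}_rD_ru_r^*-G\|\le s^{-4}/(2n)$.*

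*(I3) For every comparator and all $\|x\|\le2n$, we have $|f_{\bar W}(x)-\mathbb Ef_{\bar W}(x)|\le1$.*

*(I4) For every comparator, all $(x,y)\in\mathcal Z$ and all $B\ge0$, the fraction of neurons with $|\bar w_r\cdot x|\le B$ is at most $Bn^2/s+2/q$.*

*Proof.* Items (I1)–(I3) concern averages of $m\ge s^{11}$ independent terms of magnitude $\lesssim s$, to accuracy $\gtrsim s^{-4}$. Apply Hoeffding's inequality and a union bound. For (I3), the summands have Lipschitz constant $\lesssim s$ in $(c,x)$, so a net of log-cardinality $\lesssim1$ suffices. The sets in (I4) are slabs in the variable $(w_r^0,a_ru_r^*,a_rv)$. Apply uniform convergence with $\epsilon=1/q$, together with (5). ∎

### A.3 Proof of Lemma 3.6

By (I3), it suffices to estimate $\mathbb Ef_{W(c)}(x)$. Define $H(z',z)=(|z'+z|-|z'-z|)/2$, which is odd in each argument. Averaging over the output sign gives
$$\mathbb E_a\big[a\,\sigma(w\cdot x+az)\big]=\alpha_+z+\alpha_-H(w\cdot x,z).\tag{6}$$

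The set of rows without a retained address is invariant under $w\mapsto-w$. These rows therefore contribute $(1-\pi_0)\alpha_+cL\,v\cdot x$. On the other rows, deleting $Lv$ from $u_r^*$ changes the expected output by at most $\pi_0cL|v\cdot x|$. Thus
$$\mathbb Ef_{W(c)}(x)=\lambda\,cL\,v\cdot x+\mathcal N(x),\qquad \mathcal N(x)=\alpha_-\pi\sum_j\psi_j(c\,u_j\cdot x),\tag{7}$$
where $\lambda=\lambda(c,x)\in[3/8,1]$ and
$$\psi_j(z)=\mathbb E\big[\varepsilon\,H(w\cdot x,z)\mid w\text{ has address }j\big].$$
Each $\psi_j$ is odd and Lipschitz. Almost everywhere,
$$\psi_j'(z)=\tfrac12\,\mathbb E\big[\varepsilon\big(\operatorname{sgn}(w\cdot x+z)+\operatorname{sgn}(w\cdot x-z)\big)\mid w\text{ has address }j\big].\tag{8}$$

*Part (i).* Rows with two addresses from the same block can be coupled to differ in a single address coordinate, by at most $8Ns/q$. By (5) and (8), the corresponding derivatives differ by $\lesssim1/q$. We may therefore replace all the $\psi_j$ in a block by one of them, $\psi$, at a cost $\lesssim c\Lambda/q$ per term.

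Put $z_i=c\Lambda(A_i\cdot X-\theta X_{00})$ and $\kappa=2c\Lambda\theta|X_{00}|$. The four terms for test $i$ sum to
$$\psi(z_i+\kappa)-2\psi(z_i)+\psi(z_i-\kappa)=\int_0^\kappa\big(\psi'(z_i+z)-\psi'(z_i+z-\kappa)\big)\,dz .$$
This vanishes if $\kappa=0$. Otherwise, apply Lemma 3.5(ii) to $X/X_{00}$. It shows that any closed interval of length $\kappa$ contains at most a $3\chi/K$ fraction of the $z_i$.

By (8), the integrand has magnitude at most $\Pr[w\cdot x\in I]+\Pr[-w\cdot x\in I]$, where $I=[z_i+z-\kappa,\,z_i+z]$. Averaging over $i$ with $w$ fixed bounds this by $6\chi/K$. Since $\kappa\le4n\theta c\Lambda$,
$$|\mathcal N(x)|\le\omega\Big(\frac{24n\theta c\Lambda\chi}K+\frac{n^{O(1)}c\Lambda}q\Big)\le\frac{\omega nc\Lambda\chi}K=\frac{cL}{8n}.$$
After multiplication by $y$, the linear term in (7) is at least $3cL/(8n)$. This proves (i).

*Part (ii).* Evaluate at $x'=x+\Delta_\pm$. Every initial row satisfies $|w\cdot x'|\le2ns\sqrt d$. Each $A_i\cdot X^*$ is an integer, so every argument $c\,u_j\cdot x'$ has magnitude at least
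$$\frac{\Lambda\theta\rho}{2(n_1+1)}=2ns\sqrt d .$$
When $|z|\ge|z'|$, we have $H(z',z)=z'\operatorname{sgn}z$. Also $\mathbb E|w\cdot e_0|=s/2$, and $\varepsilon$ is independent of the other coordinates. So $\psi_j(z)=\pm(s\rho/4)\operatorname{sgn}z$ at all these arguments.

The four signs arising from (3) sum to $2$ if $A_i\cdot X^*=0$, and to $0$ otherwise. Lemma 3.5(i) and the choice of $K$ give
$$\pm\mathcal N(x')\ge\omega s\rho\chi/4\ge2n^2L .$$
The linear term in (7) has magnitude at most $n^2L$. This proves (ii). ∎

### A.4 Two Facts About the Updates

Write the rows of $W_t$ as $w_r^0+a_ru_{r,t}$, and let $z_t=y_tf_{W_t}(\delta_t)$. Algorithm 1 becomes
$$U_0=0,\qquad U_{t+1}=U_t+\eta\varphi(z_t)\Phi_t,\qquad(\Phi_t)_r=\sigma'(w_r\cdot\delta_t)\,y_t\delta_t .$$
For comparators $\bar U_t$, define
$$V_t=U_t-\bar U_t,\qquad S_t=\sum_{t'<t,\ t'\text{ clean}}\eta\varphi(z_{t'}),\qquad \Psi_t=\|V_t\|^2+2S_t .$$
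We denote the rows of $V_t$ by $V_r$. In both lemmas the initialization is good.

**Lemma A.2 (Clean points).** *Suppose $\|V_t\|\le\Gamma$ and $(x,y)\in\mathcal Z$. Then $f_{W_t}(x)-f_{\bar W_t}(x)$ is within $2$ of each of*
$$\operatorname{avg}_r\sigma'(w_r\cdot x)\,V_r\cdot x\qquad\text{and}\qquad\operatorname{avg}_r\sigma'(\bar w_r\cdot x)\,V_r\cdot x .$$

*Proof.* In either linearization, neuron $r$ incurs an error only if $|\bar w_r\cdot x|\le|V_r\cdot x|$, and the error is then at most $|V_r\cdot x|$. Put $B=(2n\Gamma)^2$. Neurons with $|\bar w_r\cdot x|>B$ contribute at most $\operatorname{avg}_r|V_r\cdot x|^2/B\le1$. By (I4), the remaining neurons form a fraction at most $1/B$. By Cauchy–Schwarz they contribute at most $1$. ∎

**Lemma A.3 (Poison points).** *Suppose $\Psi_{t'}\le\Gamma^2$ for all $t'\le t$. Then at time $t$, throughout every poison ball, each pre-activation $w_r\cdot\delta$ has the sign of $w_r^0\cdot g$. In particular, $f_{W_t}$ is linear on the ball.*

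*Proof.* We use induction on $t$. By the induction hypothesis and (2), each earlier poison update was the same for all neurons of a given type. The comparator is also constant on types. The clean updates have total norm at most $2nS_t\le n\Gamma^2$ in each row.

Subtracting the clean updates from $V_t$ thus leaves a matrix that is constant on types and has norm at most $2n\Gamma^2$. By (I1), each of its rows has norm at most $4nQ\Gamma^2$. Hence $\|V_r\|\le5nQ\Gamma^2$, and (1) gives
$$|V_r\cdot g|\le10nQ\Gamma^2\le\frac s{2qQ^2}.$$

The rows of the comparator are orthogonal to $g$. By (2), $w_r\cdot(q^2Q^2g)$ therefore keeps its initial sign and has magnitude at least $qs/2$. For $\delta$ in the poison ball, $\|\delta-q^2Q^2g\|\lesssim1$. Since $\|w_r\|\lesssim s$, this remaining component cannot change the sign. ∎

### A.5 Proof of Lemma 3.7

Take $\bar U_t=c_tU^*$, so that $\|V_t\|=\|W_t-W(c_t)\|$. We analyze the process that skips any clean update whose $\delta_t$ is revealing, and omits that update from $S_t$. This process agrees with Algorithm 1 until the first revealing output.

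For a poison example and a point $\delta$, let $\Phi(\delta)$ have rows $D_r\,y\delta$. Averaging (4) over $y$ removes the gate component and leaves $D_r(b\xi_j+hv)$. By (2), averaging further over $b,b'$ gives $\alpha_+hv+\alpha_-\varepsilon_r\xi_j$ if neuron $r$ has address $j$, and $\alpha_+hv$ otherwise. Averaging over $j$ yields the exact identity
$$\mathbb E_{\mathcal P}\,\Phi(x^\circ)=U^*/Z.\tag{9}$$

Condition on a history with $\Psi_{t'}\le\Gamma^2$ for all $t'\le t$. Write $c=c_t$, $z=z_t$ and $\epsilon=s^{-3}$. Then
$$V_{t+1}=V_t+\eta\varphi(z)\Phi_t-\eta p\,\varphi(c)\,U^*/Z .$$
Both $\Phi_t$ and $U^*/Z$ have norm at most $s$, and $\eta s^2\le\epsilon$. Expanding the square and using (9),
$$\|V_{t+1}\|^2-\|V_t\|^2\le2\eta\varphi(z)\big(\langle V_t,\Phi_t\rangle+\epsilon\big)-2\eta p\,\varphi(c)\big(\mathbb E_{\mathcal P}\langle V_t,\Phi(x^\circ)\rangle-\epsilon\big).\tag{10}$$
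The first term on the right is absent on a skipped step. The second is determined by the history.

*Clean steps.* Lemma 3.6(i) and $c\ge c_0$ give $y_tf_{W(c)}(\delta_t)\ge2n-1$. Lemma A.2 then gives $\langle V_t,\Phi_t\rangle\le z-2n+3$. So the first term of (10), plus the increase of $2S_t$, is at most
$$2\eta\varphi(z)(z-2n+5)\le2\eta e^{5-2n}.\tag{11}$$

*Poison steps.* By Lemma A.3, $\Phi_t=\Phi(\delta_t)$. By (I2), every $\delta$ in the poison ball satisfies
$$\big|\langle V_t,\Phi(\delta)\rangle-\big(yf_{W_t}(\delta)-c\,G\cdot y\delta\big)\big|\le\epsilon .$$
From (4), $G\cdot yx^\circ=Z_0/Z+L^2/Z=1$, and $x^\circ$ minimizes $G\cdot y\delta$ over the ball. The attack is admissible and $x^\circ$ lies in the ball, so $z\le yf_{W_t}(x^\circ)$. Therefore
$$\langle V_t,\Phi_t\rangle\le z-c+\epsilon,\qquad\langle V_t,\Phi(x^\circ)\rangle\ge z-c-\epsilon .$$

A poison step occurs with probability $p$. Its expected contribution to the first term of (10), together with the whole second term, is thus at most
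$$2\eta p\;\mathbb E\big[\varphi(z)(z-c+2\epsilon)-\varphi(c)(z-c-2\epsilon)\big],$$
where the expectation is over the poison example and the attack.

If $z\ge c$ or $z\le c-2\epsilon$, monotonicity of $\varphi$ bounds the bracket by $4\epsilon\varphi(c)$. In the remaining range, $\varphi(z)\le3\varphi(c)$, and the bracket is at most $10\epsilon\varphi(c)$.

Combining the two kinds of step,
$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\text{history}]\le\iota_t:=2\eta e^{5-2n}+20\epsilon Z(c_{t+1}-c_t).$$
The numbers $\iota_t$ are deterministic. Their sum over $t<2^n$ is at most $2$, because $c_t\le n$ and $Z\lesssim s^2$.

Consequently $\Psi_t+\sum_{t\le t'<2^n}\iota_{t'}$, stopped when $\Psi_t$ first exceeds $\Gamma^2$, is a nonnegative supermartingale. Its initial value is at most $c_0^2\|U^*\|^2+2\le\Gamma^2/(2n)$. By the maximal inequality, it exceeds $\Gamma^2$ with probability at most $1/(2n)$. ∎

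### A.6 Proof of Theorem 3.4

Fix a good initialization and use the constant comparator $U^\dagger$. Then $\Psi_0=64n^4$. By (6) and (I3),
$$|f_{\bar W}(x)-8n^2\alpha_+\,v\cdot x|\le1\qquad(\|x\|\le2n).\tag{12}$$

Suppose $\Psi_{t'}\le\Gamma^2$ for all $t'\le t$. On a clean step, (12) and Lemma A.2 give $\langle V_t,\Phi_t\rangle\le z_t-2n+3$. On a poison step, Lemma A.3 and (I2) give the same bound, because the unperturbed point has $y\,v\cdot x\ge\nu\ge1/n$.

As in (11), it follows that $\Psi_{t+1}\le\Psi_t+2\eta e^{5-2n}$. By induction, $\Psi_t\le65n^4\le\Gamma^2$ for all $t\le2^n$. Thus $\|V_t\|\le9n^2$ and $S_T\le33n^4$. Taking expectations and applying Markov's inequality,
$$\frac1T\sum_{t<T}\mathbb E\Pr_{\mathcal D}\big[yf_{W_t}(x)\le7\big]\le\frac{33n^4}{(1-p)\,\varphi(7)\,\eta T}\le\frac1n .\tag{13}$$

Now let $(x,y)$ be clean and $x'\in B(x,\rho)$. Since $\rho\le\nu$, we have $(x',y)\in\mathcal Z$. The slopes $\sigma'(\bar w_r\cdot x)$ and $\sigma'(\bar w_r\cdot x')$ can differ only if $|\bar w_r\cdot x|\le2\rho s\sqrt d$. By (I4), this holds for a fraction at most $2\rho n^2\sqrt d+2/q$ of the neurons.

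Apply (12) and the second linearization in Lemma A.2 at both points. Cauchy–Schwarz then gives
$$|f_{W_t}(x')-f_{W_t}(x)|\le6+17n^2\rho+18n^3\sqrt{2\rho n^2\sqrt d+2/q}\le7 .$$
Every clean example with margin above $7$ is therefore robust at radius $\rho$, and (13) completes the proof. ∎
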